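# Making Noise-Tolerant Exact Recovery Edge-Private in Polynomial Time, with Constant ε and Inverse-Polynomial δ

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact recovery of a hidden structure from a random graph can be prevented by a weak signal, by limited computation, or by privacy. We study how these obstacles interact in planted models with independent edges and known parameters, including models whose computational threshold is unknown.

Suppose that some non-private polynomial-time algorithm achieves exact recovery after the signal is weakened by an arbitrarily small constant fraction. Using it as a black box, we achieve exact recovery in polynomial time under $(\epsilon,n^{-c})$-edge differential privacy. This holds for every constant $c$ and every constant $\epsilon$ above the limiting log-odds ratio $\epsilon_0$ of the extreme edge probabilities. The value $\epsilon_0$ cannot be lowered in general.

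Smaller budgets suffice in two-level models, such as the stochastic block model with any number of equal communities. Every constant $\epsilon>0$ works if any two structures are separated by $\omega(\log n)$ expected edges. Moreover, if any algorithm, however slow, recovers every structure with a constant budget $\epsilon_1\le1/12$ and negligible $\delta$, then every constant $\epsilon>10\epsilon_1$ works. Finally, at logarithmic degree, a black-box conversion with polynomially many calls and $\delta=0$ needs $\epsilon=\Omega(\log n)$, as randomized response does.

## 1 Introduction

In the stochastic block model (SBM), $n$ vertices are split into $r$ hidden communities. Pairs are joined with probability $p$ inside a community and $q$ otherwise. Seif, Nguyen, Vullikanti and Tandon [1] asked how $(p,q)$, the budget $(\epsilon,\delta)$ of edge differential privacy (DP), and the running time trade off in exact recovery. Each of their three families of mechanisms gives something up. The stability mechanisms take at least quasi-polynomial time, the sampling mechanisms take exponential time, and randomized response needs $\epsilon=\Omega(\log n)$. They left efficient stability mechanisms and converse results as open problems.

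Later efficient mechanisms are built around particular algorithms, such as a semidefinite program (SDP). That approach cannot tell us whether privacy and efficiency conflict in general. With many communities, one small community, or planted constraints, the best efficient algorithm is not known, and its threshold is believed to lie far above the statistical one. To show that privacy leaves such a threshold in place, one must handle every algorithm at once. The standard generic tool, subsample-and-aggregate, needs a factor of order $\log n$ more edges.

### 1.1 Contributions

We consider planted models with independent edges and known parameters. Call a polynomial-time algorithm a *tolerant solver* if it achieves exact recovery after the signal is reduced by some constant fraction $\eta>0$, however small. Items 1 and 2 assume that a tolerant solver exists. They give polynomial-time mechanisms with constant $\epsilon$ and $\delta=n^{-c}$, for any constant $c$.

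*1. Privacy without loss of threshold.* Private exact recovery is possible whenever $\epsilon>\limsup\epsilon_0$, where $\epsilon_0=\log\frac{p(1-q)}{q(1-p)}$ is the budget of exponential-time Bayesian sampling (Theorem 3.3). Any $\epsilon>2\log(4/\eta)$ also suffices (Corollary 3.4).

*2. Small budgets.* In two-level models, which include the SBM with any number of equal communities, efficiency costs at most a constant factor in the budget. If some algorithm recovers every structure with a constant budget $\epsilon_1\le1/12$ and $\delta=n^{-\omega(1)}$, then any $\epsilon>10\epsilon_1$ suffices. If structures are separated by $\omega(\log n)$ expected edges, any $\epsilon>0$ suffices (Theorem 3.5). As an application, we privately recover a hidden community of size $n/\log^2n$ below the Kesten–Stigum threshold.

*3. Converses.* For each constant budget below $\epsilon_0$, some model with a tolerant solver admits no exact recovery with $\delta\le1/n$, in any running time (Theorem 3.7). At logarithmic degree, a black-box conversion with polynomially many calls needs $\delta\ge n^{-O(1)}$ when $\epsilon$ is constant, and $\epsilon=\Omega(\log n)$ when $\delta=0$ (Theorem 3.8).

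| | Bayesian sampling | Randomized response + solver | Theorem 3.3 | Theorem 3.5(a) |
|---|---|---|---|---|
| Models | all | $p=n^{-\Theta(1)}$ | all | two-level, separation $\omega(\log n)$ |
| $\epsilon$ | $\epsilon_0$ | $\Theta(\log n)$ | constant $>\limsup\epsilon_0$ | any constant |
| $\delta$ | $0$ | $0$ | $n^{-c}$ | $n^{-c}$ |
| Time | exponential | polynomial | polynomial | polynomial |

*Table 1: Private exact recovery in planted models that have a tolerant solver.*

### 1.2 Related Work

For two communities, Chen et al. [2] achieve efficient private exact recovery within a constant factor of the non-private threshold. Nguyen and Vullikanti [3] give efficient stability mechanisms for several SBMs, with thresholds that approach the non-private ones as $\epsilon\to\infty$. Cohen-Addad et al. [4] obtain near-linear time at degree $\Omega(\log^{3/2}n)$. Chen, Sridharan and Steurer [5] obtain efficient pure-DP weak recovery of two communities above the Kesten–Stigum threshold. These results use the structure of specific models and algorithms.

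Generic privatization includes subsample-and-aggregate [6], propose-test-release [7], the stability mechanism [8] and privacy wrappers [9]. The closest work is that of Steinke and Steinke [10], which builds on [9, 11]. They evaluate a black box on overlapping subsets, such as unions of blocks, and aggregate through a hitting-set statistic. Our *depth* is their statistic, applied separately to each candidate. Their guarantee multiplies the failure probability of the black box by the number of calls, so it says nothing about a solver that merely succeeds with probability $1-o(1)$. Our Theorem 3.8 adapts their idea of hiding a few records that every useful query must meet.

Our stability test follows the restricted exponential mechanism of Brown et al. [12], with partition functions in place of volumes. The exponential mechanism is from [13], and the privacy of posterior sampling is studied in [14] and, for the SBM, in [1]. We amplify success probability using reverse hypercontractivity [15]. Amplification for planted problems by random perturbation also appears in [16]. Our converses are packing arguments in the style of [17].

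## 2 Problem Statement & Preliminaries

A **planted model** has a set $E$ of $N\le n^{O(1)}$ potential edges or hyperedges, a finite set $\Sigma$ of structures with a positive prior $\pi$, and probabilities $p_\sigma(e)\in[q,p]$, where $0\le q<p\le1$. We draw $\sigma^*\sim\pi$ and put each $e$ in $G$ independently with probability $p_{\sigma^*}(e)$. All of these may depend on $n$, and our statements are for large $n$.

Structures have unique encodings of polynomial length. The numbers $p,q$ are known, and $p_\sigma(e)$ and $\pi(\sigma)$, the latter up to normalization, are computable in polynomial time. We allow exact real arithmetic and sampling. Set
$$\bar p=\frac{p+q}{2},\qquad \epsilon_0=\log\frac{p(1-q)}{q(1-p)}\in(0,\infty].$$

A model is **two-level** if $\pi$ is uniform, the structures correspond to distinct sets $H_\sigma\subseteq E$ of equal size, and $p_\sigma$ equals $p$ on $H_\sigma$ and $q$ elsewhere. The *separation* of two structures is
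$$\mu(\sigma,\sigma')=(p-q)\,|H_\sigma\setminus H_{\sigma'}|.$$
Examples are the SBM with $r=r(n)$ equal communities (where $\sigma$ is the partition), its hypergraph version, and a single hidden community of given size.

An estimator achieves **exact recovery** if it outputs $\sigma^*$ with probability $1-o(1)$. Two graphs are *neighbors* if they differ in one edge. A mechanism $\mathcal M$ is **$(\epsilon,\delta)$-edge DP** if
$$\Pr[\mathcal M(G)\in S]\le e^\epsilon\Pr[\mathcal M(G')\in S]+\delta$$
for all neighbors $G,G'$ and all sets $S$. By iteration, graphs that differ in at most $k$ edges satisfy
$$\Pr[\mathcal M(G)\in S]\le e^{\epsilon k}\big(\Pr[\mathcal M(G')\in S]+\delta/\epsilon\big).\tag{1}$$

For a constant $\eta\in(0,1)$, let $T_\eta G$ be obtained by replacing each entry of $G$, independently with probability $\eta$, by a fresh $\mathrm{Bern}(\bar p)$ bit. In a two-level model, this moves each of $p,q$ toward the other by $\eta(p-q)/2$.

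**Definition 2.1 (Solvers).** A *solver* is a randomized polynomial-time algorithm $\mathcal A$ with outputs in $\Sigma\cup\{\perp\}$. Let $s_\sigma=\Pr[\mathcal A(T_\eta G)=\sigma\mid\sigma^*=\sigma]$.

- The solver is *$\eta$-tolerant* if $\mathbb E\,s_{\sigma^*}=1-o(1)$.
- It is *weakly $\eta$-tolerant* if $\Pr[s_{\sigma^*}\ge n^{-C}]=1-o(1)$ for some constant $C$.

A tolerant solver is weakly tolerant, by Markov's inequality. Neither condition restricts how the solver behaves under adversarial changes to the graph.

### 2.1 Prior results on exact recovery without privacy

Our examples use two results of Hajek, Wu and Xu.

**(R1)** [18] Take the SBM with a fixed number $r$ of equal communities, $p=a\log n/n$ and $q=b\log n/n$, where $a>b>0$ are constants. If $\sqrt a-\sqrt b>\sqrt r$, an SDP achieves exact recovery.

**(R2)** [19] Take one hidden community of size $K=\lfloor n/\log^2n\rfloor$, with $p/q>1$ constant and $\mathrm{SNR}=K^2(p-q)^2/((n-K)q)$ constant. If $\mathrm{SNR}>1/e$, belief propagation followed by voting achieves exact recovery in polynomial time.

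(R2) is a special case of the exact recovery theorem in [19]. Its side conditions hold because $np$ is polylogarithmic and $Kq=\Theta(\log^2n)$. The Kesten–Stigum threshold of this model is $\mathrm{SNR}=1$.

## 3 Main Results & Discussions

### 3.1 A Stability-based Mechanism for an Arbitrary Solver

The mechanism runs the solver on many perturbed copies of $G$ to collect candidates. It measures how much of the graph must be erased to make each candidate disappear. It then samples among the candidates that are hard to erase.

The sampling uses a real-valued, polynomial-time computable score $\Phi_G(\sigma)$. The score has **range $\beta$** if for all neighbors $G,G'$ there is a number $z$ such that
$$z\le\Phi_{G'}(\sigma)-\Phi_G(\sigma)\le z+\beta\quad\text{for all }\sigma.\tag{2}$$

Fix constants $\beta,\gamma>0$ and $c\ge1$, and let $\delta=n^{-c}$. With $\eta$ and $C$ as in Definition 2.1, set
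$$t=\Big\lceil\frac{\log(4/\delta)}{\gamma}\Big\rceil,\qquad w=5t+\Big\lceil\frac{2\beta t}{\gamma}\Big\rceil,\qquad B=\Big\lceil\frac{2w}{\eta}\Big\rceil,$$
$$u=\big(2^{-B}n^{-C-1}\big)^{8/\eta},\qquad R=\Big\lceil\frac{B+\log n}{u}\Big\rceil.$$
Define $\eta_1$ by $(1-w/B)(1-\eta_1)=1-\eta$. Then $\eta/2\le\eta_1\le\eta$.

**Algorithm 1: $\mathcal M^{\mathcal A,\Phi}(G)$**

1. Assign each element of $E$ independently to a uniformly random block in $[B]$.
2. For each $J\subseteq[B]$ of size $w$, repeat the following $R$ times. Replace all entries in the blocks $J$ by fresh $\mathrm{Bern}(\bar p)$ bits, apply $T_{\eta_1}$ to the other entries, and run $\mathcal A$. Let $\mathcal L_J(G)$ be the set of structures returned.
3. For each returned $\sigma$, compute its **depth**
$$d_G(\sigma)=\min\{|D|:\ D\subseteq[B],\ \sigma\notin\mathcal L_J(G)\text{ for every }J\supseteq D\text{ of size }w\}.$$
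For $j\ge1$, let $Z_j(G)=\sum_{\sigma:\,d_G(\sigma)\ge j}e^{\Phi_G(\sigma)}$.
4. Let $\rho(G)$ be the least $j\in\{0,\dots,2t\}$ such that
$$0<Z_{1+j}(G)\le2e^{\beta j}Z_{w+1-j}(G).\tag{3}$$
If there is none, let $\rho(G)=2t+1$.
5. If $\rho(G)+\mathrm{Lap}(1/\gamma)>t$, or if $Z_{2t+1}(G)=0$, output $\perp$.
6. Otherwise, among the structures of depth at least $2t+1$, output $\sigma$ with probability proportional to $e^{\Phi_G(\sigma)+\gamma d_G(\sigma)}$.

A structure in no list has depth $0$. A structure in every list has the largest possible depth, $w+1$, which we call *full depth*.

**Lemma 3.1.** For every solver $\mathcal A$ and every score of range $\beta$, Algorithm 1 is $(\beta+3\gamma,\delta)$-edge DP.

**Lemma 3.2.** If $\mathcal A$ is weakly $\eta$-tolerant, then $\sigma^*$ has full depth with probability $1-o(1)$.

*Main ideas behind the proofs.* One edge can create many candidates with very high scores, but only at depth $1$. Step 6 ignores shallow candidates, and Step 5 checks that those near the cutoff carry little weight. This gives privacy on every graph.

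Lemma 3.2 needs a union bound over polynomially many sets $J$, which the solver's own success probability cannot support. Reverse hypercontractivity supplies it. Outside a set of graphs whose probability is any prescribed inverse polynomial, a random perturbation lands on a solvable instance with inverse-polynomial probability.

*Complexity.* Since $B=O(\log n)$, there are at most $2^BR=n^{O(1)}$ calls to $\mathcal A$, and Step 3 can be done by enumeration. So the algorithm takes polynomial time on every input. For $\beta=\gamma=\epsilon/4\le1$ and fixed $\eta,c,C$, the number of calls is $n^{O(1/\epsilon)}$.

### 3.2 Sampling Mechanisms in Polynomial Time

Taking the log-posterior as the score gives an efficient version of Bayesian sampling.

**Theorem 3.3.** Consider a planted model with a weakly tolerant solver. Fix constants $c\ge1$ and $\epsilon>\limsup_n\epsilon_0$. There is a polynomial-time $(\epsilon,n^{-c})$-edge DP mechanism $\mathcal M$ with
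$$\mathbb E_G\,\mathrm{TV}\big(\text{law of }\mathcal M(G),\ \pi(\cdot\mid G)\big)=o(1).$$
It achieves exact recovery whenever any estimator does. In particular, it does so if the solver is tolerant.

**Corollary 3.4.** In every planted model with an $\eta$-tolerant solver, polynomial-time $(\epsilon,n^{-c})$-edge DP exact recovery is possible for all constants $c\ge1$ and $\epsilon>2\log(4/\eta)$.

For smaller budgets we use the score of the exponential mechanism, $\beta|G\cap H_\sigma|$.

**Theorem 3.5.** Consider a two-level model with a tolerant solver, and fix constants $c\ge1$ and $\epsilon>0$. Polynomial-time $(\epsilon,n^{-c})$-edge DP exact recovery is possible under either of the following conditions.

- **(a)** $\min_{\sigma\ne\sigma'}\mu(\sigma,\sigma')=\omega(\log n)$.
- **(b)** For some positive constant $\epsilon_1\le1/12$ with $10\epsilon_1<\epsilon$, there is an $(\epsilon_1,n^{-\omega(1)})$-edge DP algorithm, of any running time, whose error probability given $\sigma^*=\sigma$ is $o(1)$ uniformly in $\sigma$.

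In the SBM and the hidden community model, the uniformity in (b) follows from exact recovery by randomly relabeling the vertices. For $\epsilon_1>1/12$, Corollary 3.4 gives the same conclusion with $24\log(4/\eta)$ in place of $10$.

*Main ideas behind the proof.* The full exponential mechanism can fail because exponentially many distant structures together outweigh $\sigma^*$. Algorithm 1 sees only polynomially many of them, and tolerance forces each to trail $\sigma^*$ by $\omega(\log n)$ edges. For nearby structures, the existence of any private algorithm gives a packing inequality that bounds their total weight.

**Corollary 3.6.** For every constant $c\ge1$, polynomial-time $(\epsilon,n^{-c})$-edge DP exact recovery is possible in the following cases.

1. The hidden community model of (R2), with $\mathrm{SNR}>1/e$ and any constant $\epsilon>0$.
2. The SBM with $r=r(n)$ equal communities and any constant $\epsilon>0$, provided that $(p-q)(n/r-1)=\omega(\log n)$ and a tolerant solver exists.
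3. The SBM of (R1), with $\sqrt a-\sqrt b>\sqrt r$ and any constant $\epsilon>\log(a/b)$.

Without a further condition such as (a) or (b), the budget in Theorem 3.3 is the best possible.

**Theorem 3.7.** Fix $\kappa>1$ and $0<\epsilon<\log\kappa$. There is a two-level model with $\epsilon_0\to\log\kappa$ that has a tolerant solver, but in which no $(\epsilon,1/n)$-edge DP algorithm achieves exact recovery.

### 3.3 Graph Perturbation and the Limits of Black-Box Mechanisms

Let $E$ be the set of pairs of $[n]$. Let $p=a\log n/n$ and $q=b\log n/n$ with constants $a>b>0$, and fix $\eta\in(0,1)$. The map $T_\eta$ is a form of randomized response, so $\mathcal A(T_\eta G)$ has pure edge DP with $\epsilon=O(\log n)$. We show that this order is optimal for efficient black-box conversions with pure privacy.

A **wrapper** knows $n,p,q,\eta$, but not the family $\{H_\sigma\}$. It receives $G$ and may call an oracle on any graphs. The oracle returns a member of the family or $\perp$, and is *good* if it recovers the planted set from $T_\eta G$ with probability at least $0.99$. With the score $\beta|G\cap H_\sigma|$, Algorithm 1 is a wrapper.

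**Theorem 3.8.** Let $\lambda=\frac{(1-\eta)(a-b)}{4(a+b)}$ and $0<\epsilon\le\frac\lambda7\log n$. Suppose a wrapper makes at most $Q$ calls, where $1\le Q\le2^{\sqrt n}$. Suppose that for every one-member family $\{H\}$ and every good oracle, it is $(\epsilon,\delta)$-edge DP and outputs $H$ with probability at least $2/3$. Then
$$\delta\ge\frac\epsilon2\,(nQ)^{-16\epsilon/\lambda}.$$

With polynomially many calls, pure privacy therefore needs $\epsilon=\Omega(\log n)$, and constant $\epsilon$ needs $\delta\ge n^{-O(1)}$. For $\delta=n^{-c}$ and small constant $\epsilon$, the theorem requires $n^{\Omega(1/\epsilon)}$ calls, matching Algorithm 1. These are limits on black-box use only. They do not apply to algorithms that exploit the structure of a particular model.

## 4 Conclusion

In planted models with independent edges and known parameters, a tolerant solver yields efficient private exact recovery at a constant budget and inverse-polynomial $\delta$. At such budgets, the computational threshold is preserved up to an arbitrarily small constant fraction of the signal. In two-level models, the budget is within a constant factor of any constant budget at which an unbounded algorithm recovers every structure with negligible $\delta$.

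The running time is a polynomial of large degree, and we make no claim of practicality. Three questions remain open: a) whether the factor $10$ in Theorem 3.5 can be reduced to $1$; b) whether there is an analogue for partial recovery; and c) whether the conversion extends to dependent edges, as in graph matching.

# Appendix

## A Proof of Lemma 3.1 (Privacy of Algorithm 1)

Fix all the randomness of Steps 1 and 2: the blocks, the choices of entries to replace, the replacement bits, and the coins of $\mathcal A$. It is independent of the input, so it suffices to prove privacy for each fixed value. Let $G,G'$ differ in one entry, lying in block $i$, and let $z$ be as in (2).

**Depth has sensitivity one.** If $i\in J$, then $\mathcal L_J(G)=\mathcal L_J(G')$. Let $D$ attain $d_G(\sigma)$. Then $\sigma\notin\mathcal L_J(G')$ for every $J\supseteq D\cup\{i\}$. Hence $d_{G'}(\sigma)\le d_G(\sigma)+1$, and by symmetry
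$$|d_G(\sigma)-d_{G'}(\sigma)|\le1\quad\text{for all }\sigma\in\Sigma.\tag{4}$$

**The statistic $\rho$ has sensitivity one.** Suppose (3) holds for $G$ at some $j<2t$. By (2) and (4),
$$Z_{2+j}(G')\le e^{z+\beta}Z_{1+j}(G),\qquad Z_{w-j}(G')\ge e^zZ_{w+1-j}(G)>0.$$
Hence $Z_{2+j}(G')\le2e^{\beta(j+1)}Z_{w-j}(G')$. Also $Z_{2+j}(G')\ge Z_{w-j}(G')>0$, because $w\ge4t$. So (3) holds for $G'$ at $j+1$.

This proves $\rho(G')\le\rho(G)+1$ when $\rho(G)<2t$, and that inequality is trivial otherwise. By symmetry, $|\rho(G)-\rho(G')|\le1$.

Let $g$ and $g'$ be the probabilities that the noisy value in Step 5 is at most $t$ on $G$ and on $G'$. The Laplace mechanism gives
$$g\le e^\gamma g',\qquad 1-g\le e^\gamma(1-g').\tag{5}$$

**Case 1: one of $\rho(G),\rho(G')$ equals $2t+1$.** Then $\rho(G)\ge2t$, so $g\le e^{-\gamma t}\le\delta$. By (5),
$$\Pr[\mathcal M(G)\in S]\le(1-g)\mathbf 1\{\perp\in S\}+\delta\le e^\gamma\Pr[\mathcal M(G')\in S]+\delta.$$

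**Case 2: both are at most $2t$.** Since $Z_j$ is nonincreasing in $j$, (3) gives
$$0<Z_{2t+1}\le2e^{2\beta t}Z_{w+1-2t}$$
for both graphs. Put $v_G(\sigma)=e^{\Phi_G(\sigma)+\gamma d_G(\sigma)}$. Let $W_G$ be the sum of $v_G$ over structures of depth at least $2t+1$, and let $\nu_G$ be the law in Step 6. The mass at the cutoff depth satisfies
$$\nu_G\{d_G=2t+1\}\le\frac{e^{\gamma(2t+1)}Z_{2t+1}}{e^{\gamma(w+1-2t)}Z_{w+1-2t}}\le2e^{2\beta t-\gamma(w-4t)}\le2e^{-\gamma t}\le\frac\delta2.\tag{6}$$
The same holds for $G'$.

By (2) and (4),
$$e^{z-\gamma}v_G\le v_{G'}\le e^{z+\beta+\gamma}v_G.$$
A structure of depth at least $2t+2$ in one graph has depth at least $2t+1$ in the other. Applying (6) to $G'$, we get
$$(1-\delta/2)W_{G'}\le\sum_{d_{G'}(\sigma)\ge2t+2}v_{G'}(\sigma)\le e^{z+\beta+\gamma}W_G.$$
Therefore $(1-\delta/2)\nu_G(\sigma)\le e^{\beta+2\gamma}\nu_{G'}(\sigma)$ whenever $d_G(\sigma)\ge2t+2$. Summing over $S$ and applying (6) to $G$ gives
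$$\nu_G(S)\le e^{\beta+2\gamma}\nu_{G'}(S)+\delta.$$
Together with (5), this yields
$$\Pr[\mathcal M(G)\in S]=(1-g)\mathbf 1\{\perp\in S\}+g\,\nu_G(S)\le e^{\beta+3\gamma}\Pr[\mathcal M(G')\in S]+\delta.\qquad\square$$

## B Proof of Lemma 3.2 (The planted structure has full depth)

We use the following theorem.

**Reverse hypercontractivity [15].** On a finite product probability space, let $S_\alpha$ be the averaging operator that resamples each coordinate independently with probability $\alpha$. If $s_2<s_1<1$ and $(1-s_1)/(1-s_2)\ge1-\alpha$, then $\|S_\alpha f\|_{s_2}\ge\|f\|_{s_1}$ for all positive $f$.

Take $s_1=s$ and $s_2=-s$, where $s=\alpha/2$. This is allowed because $(1-s)/(1+s)\ge1-2s$. For $0<f\le1$, we obtain
$$\mathbb E\,(S_\alpha f)^{-s}\le\frac1{\mathbb Ef^s}\le\frac1{\mathbb Ef}.\tag{7}$$
By a limit, (7) also holds when $0\le f\le1$ and $\mathbb Ef>0$.

Condition on $\sigma^*=\sigma$, where $s_\sigma\ge n^{-C}$, and fix $J$. Let $X_e$ consist of the entry of $G$ at $e$ and the block of $e$. Let $Y$ be one of the perturbed graphs built for $J$. The pairs $(X_e,Y_e)$ are independent over $e$.

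An entry escapes replacement with probability $(1-w/B)(1-\eta_1)=1-\eta$. So $Y$ has the law $P=\bigotimes_eP_e$ of $T_\eta G$. Let $f(y)=\Pr[\mathcal A(y)=\sigma]$, so that $\mathbb E_Pf=s_\sigma$.

Given $X_e$, the entry is replaced with probability at least $\eta/2$. Also $P_e(1)\le p\le2\bar p$ and $P_e(0)\le1-q\le2(1-\bar p)$. With $\alpha=\eta/4$, it follows that
$$\Pr[Y_e=y\mid X_e=x]\ge\alpha P_e(y)\quad\text{for all }x,y.$$
We can therefore write this conditional law as $(1-\alpha)K_e(y\mid x)+\alpha P_e(y)$, where $K_e$ is a Markov kernel.

Draw $Y'$ from $\bigotimes_eK_e(\cdot\mid X_e)$. Averaging the decomposition over $X_e$ shows that $Y'\sim P$. Moreover,
$$h(X):=\mathbb E[f(Y)\mid X]=\mathbb E[(S_\alpha f)(Y')\mid X].$$
Jensen's inequality and (7), with $s=\eta/8$, give $\mathbb E\,h(X)^{-s}\le n^C$. By Markov's inequality,
$$\Pr[h(X)\le u]\le u^sn^C=2^{-B}/n.$$

Given $X$, the $R$ runs for $J$ are independent, and each returns $\sigma$ with probability $h(X)$. Hence
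$$\Pr[\sigma\notin\mathcal L_J(G)]\le2^{-B}/n+e^{-uR}\le2\cdot2^{-B}/n.$$
There are at most $2^B$ sets $J$. So $\sigma$ lies in every list with probability at least $1-2/n$. Finally, $s_{\sigma^*}\ge n^{-C}$ with probability $1-o(1)$. $\square$

## C Proofs of Theorem 3.3 and Corollary 3.4 (Bayesian sampling)

**Lemma C.1.** Fix $G$ and the randomness of Steps 1 and 2. If $0<Z_1\le2Z_{w+1}$, then each $\sigma$ of full depth is output with probability at least $(1-\delta)e^{\Phi_G(\sigma)}/Z_1$.

*Proof.* Here $\rho(G)=0$, so Step 6 is reached with probability at least $1-e^{-\gamma t}\ge1-\delta$. The weight of $\sigma$ is $e^{\gamma(w+1)}e^{\Phi_G(\sigma)}$, and the total weight is at most $e^{\gamma(w+1)}Z_1$. $\square$

*Proof of Theorem 3.3.* Choose a constant $\beta$ with $\limsup\epsilon_0<\beta<\epsilon$, and put $\gamma=(\epsilon-\beta)/3$. Use the score
$$\Phi_G(\sigma)=\log\pi(\sigma)+\sum_{e\in G}\log p_\sigma(e)+\sum_{e\notin G}\log(1-p_\sigma(e)).$$
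The normalization of $\pi$ does not affect the algorithm. Adding an edge $e$ changes the score by $\log\frac{p_\sigma(e)}{1-p_\sigma(e)}$, which lies in a fixed interval of length $\epsilon_0$. So the score has range $\beta$, and Lemma 3.1 gives privacy.

Let $F$ be the set of structures of full depth. It depends only on $G$ and on independent randomness. By Lemma 3.2,
$$\mathbb E\,\pi(F\mid G)=\Pr[\sigma^*\in F]=1-o(1).$$
If $\pi(F\mid G)\ge1/2$, then
$$0<Z_1\le\sum_{\sigma\in\Sigma}e^{\Phi_G(\sigma)}\le2Z_{w+1}.$$
By Lemma C.1, each $\sigma\in F$ is then output with probability at least $(1-\delta)\pi(\sigma\mid G)$.

Thus, given $G$ and the randomness of Steps 1 and 2, the total variation distance to the posterior is at most $\delta+2(1-\pi(F\mid G))$. This bound is trivially true when $\pi(F\mid G)<1/2$. Averaging proves the first claim.

A posterior sample equals $\sigma^*$ with probability
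$$\mathbb E\sum_\sigma\pi(\sigma\mid G)^2\ge\Big(\mathbb E\max_\sigma\pi(\sigma\mid G)\Big)^2.$$
The quantity in parentheses is the best success probability of any estimator. This proves the second claim. A tolerant solver supplies the estimator $\mathcal A(T_\eta G)$. $\square$

*Proof of Corollary 3.4.* First replace $G$ by $T_{\eta/2}G$. With its randomness fixed, this map sends neighbors to equal or neighboring graphs, so it preserves privacy.

The result is a planted model with extreme probabilities $p''=p-\eta(p-q)/4$ and $q''=q+\eta(p-q)/4$, and with the same $\bar p$. We have $q''\ge\eta p''/4$ and $1-p''\ge\eta(1-q'')/4$. So its log-odds ratio is at most $2\log(4/\eta)$.

The solver is $\eta'$-tolerant for this model with $\eta'=\eta/(2-\eta)$, because $(1-\eta/2)(1-\eta')=1-\eta$. Now apply Theorem 3.3. $\square$

## D Proofs of Theorem 3.5 and Corollary 3.6 (Small budgets)

In a two-level model, define the *margin* of $\sigma$ by
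$$\Delta(\sigma)=|G\cap H_{\sigma^*}|-|G\cap H_\sigma|.$$

**Lemma D.1 (Distant structures).** Suppose an $\eta$-tolerant solver exists. With probability $1-o(1)$, every $\sigma$ with $\mu(\sigma^*,\sigma)\ge16/\eta$ satisfies $\Delta(\sigma)\ge\eta\,\mu(\sigma^*,\sigma)/4$.

*Proof.* Let $\theta=\eta(p-q)/2$. Form $\tilde G$ by making the following changes independently:

- Delete each edge of $G$ inside $H_{\sigma^*}$ with probability $\theta/p$.
- Add each non-edge outside $H_{\sigma^*}$ with probability $\theta/(1-q)$.

Both probabilities are at least $\theta$, and $(\sigma^*,\tilde G)$ has the law of $(\sigma^*,T_\eta G)$.

The prior is uniform and the sets $H_\sigma$ have equal size. So maximizing $|\tilde G\cap H_\sigma|$ is an optimal estimator from $\tilde G$, and it does at least as well as the solver. Hence, with probability $1-o(1)$, no structure has negative margin in $\tilde G$.

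Condition on a pair $(\sigma^*,G)$ for which the conclusion fails. Fix a violating $\sigma$, and write $\ell=|H_{\sigma^*}\setminus H_\sigma|$ and $\mu=\mu(\sigma^*,\sigma)$. None of the changes increases its margin. So if $\Delta(\sigma)<0$, its margin in $\tilde G$ is negative.

Otherwise, the edges in $H_{\sigma^*}\setminus H_\sigma$ and the non-edges in $H_\sigma\setminus H_{\sigma^*}$ number $\ell+\Delta(\sigma)\ge\ell$ in total. Changing any one of them lowers the margin by one. The total decrease therefore dominates $\mathrm{Bin}(\ell,\theta)$, whose mean is $\eta\mu/2\ge8$. By Chebyshev's inequality, the decrease is at least $\eta\mu/4>\Delta(\sigma)$ with probability at least $1/2$.

In both cases, $\tilde G$ has a negative margin with conditional probability at least $1/2$. So the conclusion fails with probability $o(1)$. $\square$

**Lemma D.2 (Nearby structures).** Under condition (b), there is a sequence $\mu_n=\omega(\log n)$ such that, uniformly in $\sigma$,
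$$\sum_{\sigma'\ne\sigma:\ \mu(\sigma,\sigma')<\mu_n}e^{-2.04\,\epsilon_1\mu(\sigma,\sigma')}=o(1).$$

*Proof.* Let $\mathcal M_1$ be the algorithm in (b), with privacy parameters $(\epsilon_1,\delta_1)$ and error probability at most $\xi=o(1)$. Since $\delta_1=n^{-\omega(1)}$, we can choose $\mu_n=\omega(\log n)$ with $e^{-2.04\epsilon_1\mu_n}\ge4\delta_1/\epsilon_1$.

Fix $\sigma'\ne\sigma$ with $\mu=\mu(\sigma,\sigma')<\mu_n$. Draw $G$ from $\sigma$ and $G'$ from $\sigma'$, coupling each entry optimally. The number $D$ of differing entries has mean $2\mu$.

Let $\varphi(x)=\Pr[\mathcal M_1(x)=\sigma']$. Apply (1), and then Jensen's inequality under the law weighted by $\varphi(G')$. Since $\varphi\le1$ and $\mathbb E\varphi(G')\ge1-\xi$, for large $n$ we get
$$\mathbb E\varphi(G)\ge\mathbb E\big[e^{-\epsilon_1D}\varphi(G')\big]-\frac{\delta_1}{\epsilon_1}\ge(1-\xi)e^{-2\epsilon_1\mu/(1-\xi)}-\frac{\delta_1}{\epsilon_1}\ge\frac12e^{-2.04\epsilon_1\mu}.$$
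The left side is the probability that $\mathcal M_1$ outputs $\sigma'$ when $\sigma^*=\sigma$. These probabilities sum to at most $\xi$ over $\sigma'\ne\sigma$. $\square$

*Proof of Theorem 3.5.* Under (a), put $\beta=\epsilon/4$. Under (b), use Theorem 3.3 for those $n$ with $\epsilon_0\le10\epsilon_1$. For the other $n$, put $\beta=5\epsilon_1$, so that $\beta<\epsilon_0/2$.

Run Algorithm 1 with $\Phi_G(\sigma)=\beta|G\cap H_\sigma|$ and $\gamma=(\epsilon-\beta)/3$. This score has range $\beta$, so Lemma 3.1 gives privacy. Define
$$V=\sum_{\sigma\ne\sigma^*:\ d_G(\sigma)\ge1}e^{-\beta\Delta(\sigma)}.$$
If $\sigma^*$ has full depth and $V\le1$, then $Z_1=(1+V)e^{\Phi_G(\sigma^*)}\le2Z_{w+1}$. By Lemma C.1, the output is then $\sigma^*$ with probability at least $(1-\delta)/(1+V)$. By Lemma 3.2, it remains to show that $V\to0$ in probability.

Under (a), let $\mu_n$ be the minimum separation. Under (b), take $\mu_n$ from Lemma D.2. The sum $V$ has $n^{O(1)}$ terms. By Lemma D.1, with probability $1-o(1)$, the terms with $\mu(\sigma^*,\sigma)\ge\mu_n$ contribute at most
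$$n^{O(1)}e^{-\beta\eta\mu_n/4}=o(1).$$
This proves (a).

For (b), condition on $\sigma^*$ and fix $\sigma\ne\sigma^*$. The margin $\Delta(\sigma)$ is a sum of $\ell=|H_{\sigma^*}\setminus H_\sigma|$ independent variables. Each equals $1$ with probability $p_+=p(1-q)$, equals $-1$ with probability $p_-=q(1-p)$, and is otherwise $0$. Since $\beta\le\epsilon_0/2$,
$$p_+-p_-e^\beta\ge p_+-\sqrt{p_+p_-}\ge\frac{p_+-p_-}{2}=\frac{p-q}{2}.$$
By concavity, $1-e^{-5x}\ge4.08x$ on $[0,1/12]$. Hence
$$\mathbb Ee^{-\beta\Delta(\sigma)}=\big[1-(1-e^{-\beta})(p_+-p_-e^\beta)\big]^\ell\le e^{-2.04\,\epsilon_1\mu(\sigma^*,\sigma)}.$$
Sum this over all $\sigma\ne\sigma^*$ with $\mu(\sigma^*,\sigma)<\mu_n$, whether or not they are listed. By Lemma D.2, the sum is $o(1)$. Markov's inequality completes the proof. $\square$

*Proof of Corollary 3.6.* The inequalities in (R1) and (R2) are strict, so they still hold after applying $T_\eta$ with a small constant $\eta$. The corresponding algorithms, with invalid outputs replaced by $\perp$, are therefore tolerant solvers.

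Distinct communities of size $K$, and distinct partitions into parts of size $K$, satisfy $|H_\sigma\setminus H_{\sigma'}|\ge K-1$. In case 1, $(p-q)(K-1)=\Theta(\log^2n)$. So cases 1 and 2 follow from Theorem 3.5(a). Case 3 follows from Theorem 3.3, because $\epsilon_0\to\log(a/b)$. $\square$

## E Proof of Theorem 3.7 (The budget $\epsilon_0$ cannot be lowered)

Let $E=[n]\times[n]$, and take as structures the stars $H_i=\{i\}\times[n]$. Put $p=a\log n/n$ and $q=b\log n/n$, with $a=\kappa b$. The function
$$I(x)=ax-b(e^x-1)$$
vanishes at $0$ and is strictly increasing on $[0,\log\kappa]$. It is proportional to $b$, so we can choose $b$ with $I(\epsilon)<1<I(\log\kappa)$.

**A tolerant solver.** Output the star containing the most edges. The planted star contains $(a+o(1))\log n$ edges with probability $1-o(1)$. By the Chernoff bound, each other star reaches this count with probability at most $n^{-I(\log\kappa)+o(1)}=o(1/n)$. The strict inequality $a\log(a/b)-a+b>1$ survives small changes in $a$ and $b$, so this solver is tolerant.

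**No private algorithm.** Suppose that $\mathcal M$ is $(\epsilon,1/n)$-edge DP and achieves exact recovery. For at least $n/2$ indices $i$, it succeeds with probability at least $1/2$ given $\sigma^*=i$. Fix such an $i$, and put $y=be^\epsilon<a$. All $o(1)$ terms below are uniform in $i$.

Draw $G'$ from structure $i$. Obtain $G$ by keeping each edge in $H_i$ independently with probability $y/a$, and keeping all other edges. With probability $1-o(1)$, at most $(a-y+o(1))\log n$ edges are deleted and the event
$$\mathcal E=\{|G\cap H_i|\le(y+o(1))\log n\}$$
holds. By (1),
$$\Pr[\mathcal M(G)=i,\ \mathcal E]\ge\tfrac13n^{-\epsilon(a-y)-o(1)}-\frac1{\epsilon n}\ge n^{-\epsilon(a-y)-o(1)}.$$
The last step uses $\epsilon(a-y)\le I(\epsilon)<1$.

Let $P_0$ be the law in which every entry is independently $\mathrm{Bern}(q)$. On $\mathcal E$, the density of the law of $G$ with respect to $P_0$ is
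$$\Big(\frac yb\Big)^{|G\cap H_i|}\Big(\frac{1-y\log n/n}{1-b\log n/n}\Big)^{n-|G\cap H_i|}\le n^{\epsilon y-(y-b)+o(1)}.$$
So under $P_0$, the algorithm outputs $i$ with probability at least $n^{-I(\epsilon)-o(1)}$. Since $I(\epsilon)<1$, these probabilities sum to more than $1$ over the $n/2$ indices. This is a contradiction. $\square$

## F Proof of Theorem 3.8 (Lower bound for wrappers)

Let $\mathcal W$ be the wrapper. Put
$$N=\binom n2,\qquad m=N\bar p=\Theta(n\log n),\qquad k=\frac8\lambda\log(nQ).$$
Then $k\to\infty$ and $k=O(\sqrt n)$.

Choose $H\subseteq E$ uniformly at random, and let $\chi_e=1$ for $e\in H$ and $\chi_e=-1$ otherwise. Draw $G$ from the model with planted set $H$. Put each edge of $G$ into a set $K$ independently with probability $k/m$, and let $G_0=G\setminus K$.

Define two oracles on graphs $x\subseteq E$:

- $\mathcal A(x)=H$ if $|x|\le2m$ and $\sum_{e\in x}\chi_e\ge3\lambda m$. Otherwise $\mathcal A(x)=\perp$.
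- $\mathcal A'(x)=\perp$ if $|x\cap G_0|\ge\lambda m$ and $|x\cap K|\le\lambda k/2$. Otherwise $\mathcal A'(x)=\mathcal A(x)$.

**Both oracles are good.** Let $\mathcal T$ be the event that $\big||H|-N/2\big|\le N^{2/3}$, $|G|\le2m$ and $|K|\le2k$. It has probability $1-o(1)$.

Fix $(H,G,K)\in\mathcal T$, and let $x$ be a fresh sample from the model with planted set $H$, after noise $T_\eta$. With probability $1-o(1)$,
$$|x|=(1+o(1))m,\qquad\sum_{e\in x}\chi_e=(4\lambda+o(1))m,\qquad|x\cap G_0|=o(m).$$
So both oracles are good on $\mathcal T$.

**On input $G$, the wrapper outputs $H$.** Given $(H,G)$, the queries of $\mathcal W^{\mathcal A}(G)$ are independent of $K$. The oracles can disagree on $x$ only if $|x\cap G|\ge\lambda m$ and $|x\cap K|\le\lambda k/2$. By the Chernoff bound, this has probability at most $e^{-\lambda k/8}=1/(nQ)$ per query. Hence
$$\Pr[\mathcal W^{\mathcal A'}(G)=H,\ \mathcal T]\ge2/3-o(1).\tag{8}$$

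**On input $G_0$, it almost never does.** Run $\mathcal W$ on $G_0$ with the oracle that always returns $\perp$. Its queries and output depend only on $G_0$ and its coins.

Given $G_0$, the pairs $(\chi_e,\mathbf 1\{e\in K\})$ are independent over $e$. For $e\notin G_0$, Bayes' rule gives
$$\mathbb E[\chi_e\mid G_0]\le0,\qquad\Pr[e\in K\mid G_0]\le2k/N.$$
For a query $x$ to have $\mathcal A'(x)\ne\perp$, it must satisfy $|x|\le2m$ and one of the following conditions.

- $|x\cap G_0|<\lambda m$ and $\sum_{e\in x}\chi_e\ge3\lambda m$. The sum has conditional mean at most $\lambda m$, so Hoeffding's inequality bounds this probability by $e^{-\lambda^2m}$.
- $|x\cap K|>\lambda k/2$. The count has conditional mean at most $4\bar pk$, so the Chernoff bound gives probability at most $(8e\bar p/\lambda)^{\lambda k/2}$.

If no query has $\mathcal A'(x)\ne\perp$, this run coincides with $\mathcal W^{\mathcal A'}(G_0)$. Given $G_0$, each $\chi_e$ takes either value with probability bounded away from zero. So the output of the run equals $H$ with probability $e^{-\Omega(N)}$.

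We have $\bar p=n^{-1+o(1)}$, $Q\le e^{\lambda k/8}$ and $k\log n=o(m)$. Therefore
$$\Pr[\mathcal W^{\mathcal A'}(G_0)=H]\le Q\Big(e^{-\lambda^2m}+(8e\bar p/\lambda)^{\lambda k/2}\Big)+e^{-\Omega(N)}\le n^{-\lambda k/3}.\tag{9}$$

**Applying privacy.** Fix $(H,G,K)\in\mathcal T$. The oracle $\mathcal A'$ is good, so $\mathcal W^{\mathcal A'}$ is private. The graphs $G$ and $G_0$ differ in at most $2k$ edges. Applying (1), averaging, and using (8) and (9), we get
$$2/3-o(1)\le e^{2\epsilon k}\big(n^{-\lambda k/3}+\delta/\epsilon\big).$$
Since $\epsilon\le\frac\lambda7\log n$, we have $e^{2\epsilon k}n^{-\lambda k/3}\le n^{-\lambda k/21}=o(1)$. For large $n$, it follows that
$$\delta\ge\frac\epsilon2e^{-2\epsilon k}=\frac\epsilon2(nQ)^{-16\epsilon/\lambda}.\qquad\square$$
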